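# The typical number of dialects in a monotonic decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far a monotonic decomposition, in the sense of Robinson, Altman, Lam and Li, can shorten the list of message patterns of a typical distribution. Draw a distribution uniformly from the simplex over all $2^n$ patterns of $n$ messages. With probability tending to one, the least number of terms in an exact decomposition is
$$2^n\exp\Big(-(1+o(1))\sqrt{\tfrac18\, n\ln n}\Big).$$
The same formula holds for a uniformly random table of counts of at least $5^n$ files, where it is attained by a partition of the files. On a uniformly random distribution, the bottom-up greedy algorithm, run in any order fixed in advance, typically returns at least $2^n\exp(-2n^{1/3}\ln n)$ terms. It therefore misses the optimum by a factor larger than any power of $n$.

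## I. Introduction

When a file is given to a collection of parsers, it elicits a set of messages, called its *pattern*. Robinson, Altman, Lam and Li [1] summarize a corpus by writing its table of pattern counts as a sum of terms. Each term has a set of required messages and decreases as further messages are added. The terms of this *monotonic decomposition* are candidate *dialects* of the file format.

The summary is useful because it is shorter than the list of patterns. In the three corpora of [1], a greedy algorithm gives roughly $0.25$ to $0.7$ times as many common dialects as common patterns. It is natural to ask how much further any algorithm could go, and how much shortening occurs when the data have no structure at all. Counting parameters does not answer these questions, because a single term can already have $2^n$ free parameters.

### A. Contributions

We answer both questions for a uniformly random distribution on $n$ messages. The best possible ratio of patterns to terms is $\exp((1+o(1))\sqrt{n\ln n/8})$ (Theorem 1). The same ratio holds for uniformly random count tables with at least $5^n$ files (Theorem 2). The construction is in Section IV, and the matching lower bound is in the Appendix.

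On random distributions, the greedy algorithm with a fixed order achieves a ratio of at most $\exp(2n^{1/3}\ln n)$ (Theorem 3). Thus it can be improved by a superpolynomial factor, and we determine the logarithm of that factor asymptotically. We do the same for the factor lost by relaxing independence to monotonicity (Corollary 1).

### B. Limitations

The uniform measure is a null model in which every pattern occurs. Real corpora are sparse, and we make no prediction about them. The results concern exact decompositions and are asymptotic, with error terms that decay slowly.

The greedy algorithm we analyze is the bottom-up procedure in the proof of [1, Thm. 1]. Its order must be independent of the data, and we do not claim that our bound on its output is tight.

### C. Related work

Monotonic decompositions were introduced in [1], following the observation in [2] that independent, infrequent messages give decreasing pattern probabilities. We know of no earlier estimate of the typical number of terms.

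A nearby problem is to write a density as a sum of few unimodal functions. A greedy algorithm is optimal on trees [3], while this problem and a monotone-tree variant are NP-hard on graphs [4], [5]. These are worst-case results.

The closest precedents concern more rigid components. A generic complex $2\times\dots\times2$ tensor has rank $\lceil 2^n/(n+1)\rceil$ [6], and $2^{n-1}$ product distributions are needed to express the worst distribution as a mixture [7]. By work of Korshunov and Kuznetsov, the shortest disjunctive normal form of a random Boolean function has $\Theta(2^n/(\log n\log\log n))$ terms; see Pippenger [8]. In each case the saving over $2^n$ is at most polynomial in $n$.

The last step of our construction is randomized rounding [9] followed by an alteration [10], both standard devices for covering problems.

## II. Statistical model of dialects and typical data

Let $P$ be the set of subsets of $\{1,\dots,n\}$, ordered by inclusion. The *lower neighbors* of a pattern $x$ are the sets $x-i$ with $i\in x$. Its *upper neighbors* are the sets $x+i$ with $i\notin x$.

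**Definition 1.** A *term with root $r$* is a function $g_r:P\to[0,\infty)$ that vanishes on patterns not containing $r$ and satisfies $g_r(x)\ge g_r(y)$ whenever $r\subseteq x\subseteq y$. A *monotonic decomposition* of $f:P\to[0,\infty)$ is an identity $f=\sum_r g_r$. The least possible number of nonzero terms is denoted $m(f)$.

This agrees with [1, Def. 2]. Terms with a common root can be merged, and $x\mapsto g_r(x\cup r)$ is decreasing on all of $P$.

An *independent dialect* is a product distribution in which each message has probability either $1$ or less than $1/2$. It is a term whose root consists of the messages of probability $1$. Let $K(f)$ be the least number of independent dialects having $f$ as a nonnegative combination. Point masses are independent dialects, so $m(f)\le K(f)\le2^n$.

**Definition 2.** Fix a total order $\prec$ on $P$ that extends inclusion. The *greedy algorithm* visits the roots in this order and sets
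$$g_r(x)=\min_{r\subseteq z\subseteq x}\Big(f(z)-\sum_{r'\prec r}g_{r'}(z)\Big)\qquad\text{for }x\supseteq r.$$
This is the largest term with root $r$ that fits under the residual. Let $G(f)$ be the number of nonzero terms produced.

The optimality considered in [1, Thm. 1] is minimality under refinement. The greedy count need not equal $m(f)$, and it need not be a lower bound on the number of true dialects.

**Example 1.** Let $f$ take the values $(3,4,1,3)$ on $\emptyset,\{1\},\{2\},\{1,2\}$. It is the sum of $(3,0,1,0)$ and $(0,4,0,3)$, both multiples of independent dialects. The greedy algorithm returns the three terms $(3,3,1,1)$, $(0,1,0,1)$ and $(0,0,0,1)$.

### A. Uniformly random distributions

From now on, the values $f(x)$ are independent exponential variables of mean $1$. Then $f/\sum_x f(x)$ is uniform on the probability simplex, and scaling does not change $m$, $K$ or $G$. We write *whp* for "with probability tending to $1$ as $n\to\infty$," and put
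$$L=\ln n,\qquad T=\sqrt{nL/8}.$$
In the proofs, $0<\varepsilon<1/10$ is fixed and $n$ is large. Implicit constants may depend on $\varepsilon$, but never on a pattern.

We use two standard tools [10]. The first is the pair of Chernoff bounds. If $X$ is a sum of independent variables in $[0,b]$, then for $a\ge0$ and $0<\delta\le1$,
$$\Pr[X\ge(1+\delta)\mu+a]\le(1+\delta)^{-a/b}\quad\text{if }\mathbb EX\le\mu,\tag{1}$$
$$\Pr[X\le(1-\delta)\mu]\le e^{-\delta^2\mu/(2b)}\quad\text{if }\mathbb EX\ge\mu.\tag{2}$$
The second is Harris's inequality. Under a product measure on subsets of a finite set, two decreasing events are nonnegatively correlated, and an increasing and a decreasing event are nonpositively correlated.

## III. Main results

### A. Distributions

**Theorem 1.** *For every fixed $\varepsilon>0$, a uniformly random distribution on $P$ satisfies, whp,*
$$2^ne^{-(1+\varepsilon)T}\le m(f)\le 2^ne^{-(1-\varepsilon)T}.$$

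The scale has an informal explanation. A root lying $d$ messages below a typical pattern $x$ is limited by the least of $d$ lower neighbors of $x$, whose value is about $1/d$. Since $x$ has about $n/2$ lower neighbors and each root draws on $d$ of them, evenly spread roots deliver about $n/(2d^2)$ to $x$. Patterns that need more can be treated individually if they are rarer than one in $n$, that is, if their values exceed $\ln n$. The balance occurs at $d=\sqrt{n/(2L)}$, and a root at that depth reaches $e^{(1+o(1))T}$ patterns.

### B. Tables of file counts

A decomposition of a count table into integer-valued terms is a partition of the files.

**Theorem 2.** *Let $M=M(n)\ge5^n$ be an integer, and let $F$ be uniform among the functions $P\to\{0,1,2,\dots\}$ with sum $M$. For every fixed $\varepsilon>0$, whp all patterns occur, $m(F)\ge2^ne^{-(1+\varepsilon)T}$, and $F$ is a sum of at most $2^ne^{-(1-\varepsilon)T}$ integer-valued terms.*

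### C. Greedy and independent decompositions

**Theorem 3.** *For every order $\prec$ extending inclusion and chosen independently of the uniformly random distribution, whp $G(f)\ge2^n\exp(-2n^{1/3}L)$.*

**Corollary 1.** *Under the hypotheses of Theorem 3, whp both $G(f)/m(f)$ and $K(f)/m(f)$ equal $e^{(1+o(1))T}$.*

*Proof.* The combinations of $k$ product distributions lie in a polynomial image of $\mathbb R^{k(n+1)}$, which has measure zero if $k(n+1)<2^n$. So $K(f)\ge2^n/(n+1)$ almost surely. With Theorem 3, both $K(f)$ and $G(f)$ lie between $2^ne^{-o(T)}$ and $2^n$ whp. Now apply Theorem 1. ∎

## IV. Detailed methodology

Instead of building the terms directly, we let each pattern request mass from the roots below it.

**Definition 3.** A *system of weights* assigns a number $w(r,x)\ge0$ to each pair $r\subseteq x$. A root $r$ is *used* if some $w(r,x)$ is positive. The *supply* and the *load* are
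$$\sigma(x)=\sum_{r\subseteq x}w(r,x),\qquad \lambda(z)=\sum_{r\subseteq z}\ \max_{x\supsetneq z}w(r,x),$$
where an empty maximum is zero.

**Lemma 1.** *Let $\varphi:P\to[0,\infty)$, and suppose that a system of weights has $\lambda\le\varphi$. Then $\varphi$ has a monotonic decomposition whose nonzero terms are rooted at used roots or at patterns with $\sigma(x)<\varphi(x)$. If $w$ and $\varphi$ are integer-valued, the terms can be chosen integer-valued.*

*Proof.* Wherever $\sigma(x)<\varphi(x)$, raise $w(x,x)$ to $\varphi(x)$. This changes no load and makes $\sigma\ge\varphi$. Now visit the patterns $z$ in order of decreasing size. For $r\subseteq z$, choose
$$\max_{x\supsetneq z}g_r(x)\ \le\ g_r(z)\ \le\ \max_{x\supseteq z}w(r,x).$$
By induction, the left side is at most $\max_{x\supsetneq z}w(r,x)$. So the intervals are nonempty, and their left ends sum to at most $\lambda(z)\le\varphi(z)$. Their right ends sum to at least $\sigma(z)\ge\varphi(z)$. We can therefore make the values sum to $\varphi(z)$, using integers if the data are integers. ∎

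The upper bounds in Theorems 1 and 2 come from the following construction.

**Proposition 1.** *Whp there is a system of weights such that*

1. *$\lambda(z)\le(1-\varepsilon/4)f(z)$ for all $z$;*
2. *$\sigma(x)\ge(1+\varepsilon/4)f(x)$ for all but $n2^ne^{-T}$ patterns;*
3. *at most $2n^22^ne^{-(1-5\varepsilon)T}$ roots are used; and*
4. *$w(r,x)=0$ whenever $|x\setminus r|>\sqrt n$.*

We prove it after three lemmas. The plan is to spread the requests very thinly and then keep a random sample of the roots. Set
$$p=\frac{1-3\varepsilon}{2T},\qquad s=\frac{pn}2,\qquad v=\frac{\ln(1/\varepsilon)}s.$$
These satisfy
$$ps=\frac{(1-3\varepsilon)^2}{L},\qquad \frac{sL}2=(1-3\varepsilon)T,\qquad v=O(pL),\qquad T=O(npL).\tag{3}$$
For each pattern, put
$$D_x=(1+\varepsilon)\max\{f(x),1\},\qquad t_x=(1+\varepsilon)f(x)+8L/\varepsilon.$$
The pattern $x$ will request a total of at least $D_x$, from roots about $s$ messages below it.

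### A. Regular patterns

Let $C_x(u)$ count the lower neighbors of $x$ with value at most $u$. Call $x$ *deficient* if $C_x(u)>|x|u+\varepsilon/p$ for some $u\in[0,v]$. Call $x$ *heavy* if it is deficient or $f(x)>(1+\varepsilon)L$, and *light* otherwise.

For $i\in x$, consider the upper neighbors $y\ne x$ of $x-i$. Let $Z_{x,i}$ be the sum of those values $f(y)$ that exceed $(1+\varepsilon)L$. Call $i$ *crowded* for $x$ if one of these upper neighbors is deficient or if $Z_{x,i}>4L/\varepsilon$. Define
$$q_{x,i}=\min\Big\{p(1+pt_x),\ \frac{(f(x-i)-v)_+}{t_x}\Big\},$$
and let $p_{x,i}$ be $0$ if $i$ is crowded and $q_{x,i}$ otherwise.

**Definition 4.** A pattern $x$ is *regular* if

- (R1) $\big||x|-n/2\big|\le n^{4/5}$ and $f(x)\le T$;
- (R2) $\sum_{i\in x}p_{x,i}\ge(1-\varepsilon)s$; and
- (R3) at most $2n(v+pt_x)+3T$ messages $i\in x$ have $p_{x,i}<p$.

Under (R1) we have $pt_x\le1/2$, and so $p_{x,i}\le2p$. By (3), the bound in (R3) is $O(npt_x)$.

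**Lemma 2.** *Whp at most $n2^ne^{-T}$ patterns are not regular.*

*Proof.* The size condition fails for a fraction $e^{-\Omega(n^{3/5})}$ of the patterns. By Markov's inequality, it suffices to show that any other $x$ is irregular with probability $O(e^{-T})$. The event $f(x)>T$ has probability $e^{-T}$.

We first show that, with probability at least $1-2e^{-T}$, at most $T$ messages are crowded. For an exponential variable $\xi$,
$$\mathbb E\exp\big(\tfrac\varepsilon2\,\xi\,\mathbf 1[\xi>(1+\varepsilon)L]\big)\le1+\frac{n^{-(1-\varepsilon/2)(1+\varepsilon)}}{1-\varepsilon/2}\le1+\frac2n.$$
Hence $\Pr[Z_{x,i}>4L/\varepsilon]\le e^2n^{-2}$. Different $i$ involve disjoint sets of patterns $y$. So this event occurs for $T/2$ or more messages with probability at most $(e^2/n)^{T/2}\le e^{-T}$.

Next take $k=\lceil L\rceil$ distinct patterns of the form $y=x-i+i'$, with $i\in x$ and $i'\notin x$. Any two share at most one lower neighbor. Define $C'_y$ like $C_y$, but omitting the shared neighbors, so that these $k$ functions are independent.

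If $y$ is deficient, round its witness $u$ up to a multiple $u'$ of $\varepsilon/(4pn)$. Since $k=o(1/p)$, this gives
$$C'_y(u')\ge|y|u'+\varepsilon/(2p).$$
There are $O(1)$ possible values of $u'$, and $\mathbb EC'_y(u')\le|y|u'=O(1/p)$ for each. By (1) with a small constant $\delta$, the inequality holds for some $u'$ with probability $e^{-\Omega(T)}$. Thus $k$ deficient patterns of this form exist with probability at most $n^{2k}e^{-\Omega(kT)}\le e^{-T}$. As $T/2+k\le T$, the claim about crowded messages follows.

Now condition on a value $f(x)\le T$, and write $t=t_x$. The variables $q_{x,i}$ are independent and lie in $[0,2p]$. Since $e^{-u-u^2}\le1-u$ for $0\le u\le1/2$,
$$\mathbb E\,q_{x,i}=e^{-v}\,\frac{1-e^{-pt(1+pt)}}{t}\ge e^{-v}p.$$
By (2), their sum is at least $(1-\varepsilon/2)s$ except with probability $e^{-\Omega(n)}$. Removing $T$ crowded messages costs at most $2pT\le1$, which gives (R2).

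Finally, $q_{x,i}<p$ exactly when $f(x-i)<v+pt$. By (1), this holds for more than $2n(v+pt)+2T$ messages with probability at most $2^{-2T}$. Adding the crowded messages gives (R3). ∎

### B. Blocked sets

A request from $x$ to $r$ loads every pattern between them, so it must avoid patterns of very small value. For $j\ge2$, let $B_j(z)$ be the sum of $f(y)$ over all $y\supset z$ with $|y\setminus z|=j$ and $f(y)>6jL$. Put
$$\theta_j(z)=(pL^{1/4})^j\,\big(L+B_j(z)\big)+e^{-5s}.$$
A set $J\subseteq x$ with $|J|\ge2$ is *blocked* for $x$ if $f(x\setminus J)<\theta_{|J|}(x\setminus J)$. Let $\Lambda_x$ be the sum of $(2p)^{|J|}$ over these sets.

**Lemma 3.** *Whp $\Lambda_x=O(t_xL^{-3/2})$ for all $x$ simultaneously.*

*Proof.* Let $Y_x$ be the sum of $f(y)$ over all $y\ne x$ with $|y|=|x|$ and $f(y)>6|x\setminus y|L$. At most $n^{2k}$ patterns of this size have $|x\setminus y|=k$, so
$$\mathbb Ee^{Y_x/2}\le\prod_{k\ge1}(1+2n^{-3k})^{n^{2k}}\le2.$$
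Thus $\Pr[Y_x>2n]\le2e^{-n}$.

Condition on all values at patterns of size $|x|$, and suppose that $Y_x\le2n$. The thresholds are now fixed. The sets $J$ are blocked independently, each with probability at most its threshold. With $\gamma=2p^2L^{1/4}$, the conditional mean of $\Lambda_x$ is at most
$$\sum_{J\subseteq x,\ |J|\ge2}\gamma^{|J|}\big(L+B_{|J|}(x\setminus J)\big)+e^{-5s}(1+2p)^n.$$
Here $\gamma n=O(L^{-3/4})$ and $\sum_{|J|\ge2}\gamma^{|J|}\le(\gamma n)^2$.

A pattern $y\ne x$ contributes to $B_{|J|}(x\setminus J)$ only if $J\supseteq x\setminus y$. It then also contributes to $Y_x$, and its total coefficient above is at most $\gamma(1+\gamma)^n\le2\gamma$. The conditional mean is therefore at most
$$(\gamma n)^2(L+f(x))+2\gamma Y_x+e^{-s}=O(t_xL^{-3/2}).$$

Apply (1) with $\delta=1$, $b=4p^2$ and $a=L^{-1/2}\le t_xL^{-3/2}$. The stated bound fails with conditional probability $2^{-\Omega(n\sqrt L)}$. Both failure probabilities are $o(2^{-n})$, so a union bound over $x$ finishes the proof. ∎

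### C. Construction of the weights

Call $S\subseteq x$ *admissible* if it contains no set blocked for $x$ and $(1-2\varepsilon)s\le|S|\le3s$. Let $\pi_x$ be the product measure on subsets of $x$ that includes each message with probability $p$. For regular $x$, let $\nu_x$ be the product measure that includes $i$ with probability $p_{x,i}$.

Set $w(r,x)=0$ unless $x$ is regular and $S=x\setminus r$ is admissible. In that case put
$$w(r,x)=\begin{cases}p^{-1}\,\pi_x(S)\,\min\{v,\ \min_{i\in S}f(x-i)\}&\text{if $x$ is light,}\\[2pt] D_x\,\nu_x(S)/\nu_x(\text{admissible})&\text{if $x$ is heavy.}\end{cases}$$

**Lemma 4.** *If the conclusion of Lemma 3 holds, then these weights are well defined and*

1. *$\sigma(x)\ge D_x$ for every regular $x$;*
2. *$\lambda(z)\le(1+o(1))f(z)$ for every $z$; and*
3. *$w(r,x)\le e^{-(1-5\varepsilon)T}\min\{1,f(z)\}$ whenever $r\subseteq z\subsetneq x$.*

*Proof.* We begin with the effect of conditioning on admissibility. Let $x$ be regular, so that $\Lambda_x=O(TL^{-3/2})=o(s)$. By Harris's inequality,
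$$\nu_x(\text{no blocked subset})\ge\prod_{J\text{ blocked}}\big(1-(2p)^{|J|}\big)\ge e^{-2\Lambda_x}=e^{-o(s)}.$$
Under $\nu_x$, the mean of $|S|$ lies between $(1-\varepsilon)s$ and $(2+o(1))s$. The size condition thus fails with probability $e^{-\Omega(s)}$, and
$$\nu_x(\text{admissible})\ge(1-o(1))\,\nu_x(\text{no blocked subset})\ge\tfrac12e^{-2\Lambda_x}.\tag{4}$$
In particular, the weights are well defined.

Containing a given set $J$ is an increasing event, and having no blocked subset is a decreasing one. For heavy regular $x$, Harris's inequality and (4) therefore give
$$\sum_{r\subseteq x\setminus J}w(r,x)\le(1+o(1))\,D_x\prod_{i\in J}p_{x,i}.\tag{5}$$

For admissible $S$, (R3) and (3) give
$$\frac{\nu_x(S)}{\pi_x(S)}\le(1+pt_x)^{3s}(1-p)^{-O(npt_x)}=e^{O(t_x/L)}.$$
Combining this with (4) and $D_x\le t_x\le Le^{t_x/L}$, we obtain
$$w(r,x)\le L\,e^{O(t_x/L)}\,\pi_x(x\setminus r).\tag{6}$$
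This holds for light $x$ too, because $v/p=O(L)$ and $t_x\ge L$.

*Statement 1.* A heavy regular pattern has supply exactly $D_x$. If $x$ is light and regular, then $t_x=O(L)$, so $\pi_x(\text{not admissible})\le\Lambda_x+o(1)=o(1)$. Hence
$$\sigma(x)\ge\frac1p\int_0^v(1-p)^{C_x(u)}\,du-o(v/p).$$
Since $x$ is not deficient, the integrand is at least $(1-o(1))e^{-\varepsilon-su}$. Using $e^{-sv}=\varepsilon$ and (3),
$$\sigma(x)\ge\Big(\frac{(1-\varepsilon)^2}{(1-3\varepsilon)^2}-o(1)\Big)L\ge(1+\varepsilon)^2L\ge D_x.$$

*Statement 2.* A maximum is at most the sum of the maxima over the classes of any partition. We split the patterns $x\supsetneq z$ by $j=|x\setminus z|$ and use the identity
$$\pi_x(x\setminus r)=p^j\,\pi_z(z\setminus r)\qquad(r\subseteq z).\tag{7}$$

Let $j=1$. By (7), every light $x$ has $w(r,x)\le\pi_z(z\setminus r)\min\{v,f(z)\}$. So the light patterns together contribute at most $\min\{v,f(z)\}$ to the load.

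Let $\Delta$ be the sum of $D_y$ over the heavy upper neighbors $y$ of $z$. A heavy $x=z+i$ contributes only if $i$ is not crowded for $x$. In that case
$$\Delta\le D_x+(1+\varepsilon)4L/\varepsilon\le t_x,$$
and so $p_{x,i}\le(f(z)-v)_+/\Delta$. Summing (5), the heavy patterns contribute at most $(1+o(1))(f(z)-v)_+$. The total for $j=1$ is at most $(1+o(1))f(z)$.

Let $j\ge2$. If $f(z)<\theta_j(z)$, then $x\setminus z$ is blocked for every $x$ in the class, and the contribution is zero. Otherwise, by (6) and (7), the patterns with $f(x)\le6jL$ together contribute at most $L(Cp)^j$ for a constant $C\ge4$. The remaining patterns are heavy, and by (5) they contribute at most $2(2p)^jB_j(z)$. The total is at most
$$(Cp)^j\big(L+B_j(z)\big)\le(CL^{-1/4})^jf(z).$$
Summing over $j\ge2$ gives $o(1)f(z)$.

*Statement 3.* Suppose that $w(r,x)>0$, and pick $i\in x\setminus z$. For heavy $x$ we have $D_xp_{x,i}\le t_xp_{x,i}\le\min\{1,f(x-i)\}$. With (4), both kinds of weight therefore satisfy
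$$w(r,x)\le e^{O(s)}\,p^{|S|-1}\min\{1,f(x-i)\}.$$
Either $z=x-i$, or $x\setminus z$ is an unblocked set of size at least two, so that $f(z)\ge e^{-5s}$. In both cases we may replace $f(x-i)$ by $f(z)$, at the cost of another factor $e^{O(s)}$. Since $p\le n^{-1/2}$ and $|S|\ge(1-2\varepsilon)s$, (3) gives
$$e^{O(s)}p^{|S|-1}\le e^{-(1-2\varepsilon)(1-3\varepsilon)T+o(T)}\le e^{-(1-5\varepsilon)T}.\qquad∎$$

*Proof of Proposition 1.* Fix $f$ satisfying the conclusions of Lemmas 2 and 3. Keep each root independently with probability $\rho=n^2e^{-(1-5\varepsilon)T}$. Divide the weights of the kept roots by $(1+\varepsilon/2)\rho$, and set all other weights to zero.

By Lemma 4, the new load at $z$ is a sum of independent variables in $[0,f(z)/n^2]$, with mean at most $(1+o(1))f(z)/(1+\varepsilon/2)$. By (1), it exceeds $(1-\varepsilon/4)f(z)$ with probability $e^{-\Omega(n^2)}$.

The new supply at a regular $x$ is a sum of independent variables in $[0,1/n^2]$, with mean at least $D_x/(1+\varepsilon/2)\ge1$. By (2), it falls below $(1+\varepsilon/4)f(x)$ with probability $e^{-\Omega(n^2)}$.

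So whp none of these failures occurs, and at most $2\rho2^n$ roots are kept. Lemma 2 bounds the number of irregular patterns. The last statement holds because $3s\le\sqrt n$. ∎

## V. Conclusion

For a uniformly random distribution on $n$ messages, the best monotonic decomposition shortens the list of patterns by the factor $\exp((1+o(1))\sqrt{n\ln n/8})$. A small ratio of terms to patterns is therefore not in itself evidence of structure, since noise admits a ratio below any inverse power of $n$. The greedy algorithm with a fixed order obtains only a vanishing fraction of the available exponent. The exact order of its output, and the corresponding questions for sparse corpora, are not settled here.

## VI. Appendix

This appendix proves the lower bounds and completes the three theorems. Put $h=\lfloor n/2\rfloor$ and $N=\binom nh\ge2^n/(n+1)$.

Both lower bounds end with the same count. Given a decomposition and an integer $d\le n/2$, call a pattern $x$ of size $h$ *near a root* if some nonzero term has a root $r\subseteq x$ with $|x\setminus r|<d$. One root accounts for at most $\binom nd$ such patterns, so
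$$\#\{\text{nonzero terms}\}\ \ge\ \#\{\text{patterns near a root}\}\cdot(en/d)^{-d}.\tag{8}$$

### A. Bounding the number of terms in any decomposition

Say that $\tilde f$ is *close* to $f$ if $|\tilde f(x)-f(x)|\le f(x)/n$ for all $x$.

**Proposition 2.** *Whp every $\tilde f$ close to $f$ has $m(\tilde f)\ge2^ne^{-(1+4\varepsilon)T}$.*

In this subsection, let $d=\lceil(1+3\varepsilon)\sqrt{n/(2L)}\rceil$. The difficulty is that a decomposition is chosen after seeing $f$, and so may favor exceptional pairs of a root and a pattern. The next lemma shows that monotonicity limits the mass such pairs can carry.

**Lemma 5.** *Fix $k\in\{h-1,h\}$. For each pair $r\subset y$ with $|y|=k$ and $|y\setminus r|\ge d-1$, let $E(r,y)$ be an event of probability at most $n^{-11}$, determined by the values of $f$ within Hamming distance $2$ of $y$. Then whp every monotonic decomposition of every $\tilde f$ close to $f$ satisfies*
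$$\sum_{(r,y):\ E(r,y)\text{ occurs}}g_r(y)\le Nn^{-2+o(1)}.$$

*Proof.* Fix $r\subseteq u$ with $|u|=k-10$. At most $n^{10}$ patterns $y$ of size $k$ contain $u$. Each is within Hamming distance $4$ of at most $25n^2$ of them, counting itself.

If $E(r,y)$ occurs for more than $25n^3$ of these patterns, then it occurs for $n$ of them at pairwise distance greater than $4$. The events for any such choice are independent, so this has probability at most $n^{10n}n^{-11n}=n^{-n}$. There are at most $3^n$ pairs $(r,u)$, so whp it happens for none. Also, whp $\sum_{|u|=k-10}f(u)\le2N$.

For each pair $(r,y)$ in the sum, at least $\binom{d-1}{10}=n^{5-o(1)}$ patterns $u$ of size $k-10$ satisfy $r\subseteq u\subset y$. Each has $g_r(y)\le g_r(u)$. Double counting gives
$$\binom{d-1}{10}\sum_{E(r,y)\text{ occurs}}g_r(y)\le25n^3\sum_{|u|=k-10}\ \sum_rg_r(u)=25n^3\sum_{|u|=k-10}\tilde f(u)=O(n^3N).\qquad∎$$

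*Proof of Proposition 2.* Call $x$ a *peak* if $|x|=h$ and $f(x)>(1-\varepsilon)L$. With $q=n^{\varepsilon-1}$, there are $(1+o(1))qN$ peaks whp. For a decomposition of $\tilde f$, consider the mass that peaks receive from distant roots,
$$W=\sum_{x\text{ peak}}\ \sum_{r\subset x,\ |x\setminus r|\ge d}g_r(x).$$
The estimates below hold whp for all $\tilde f$ and all decompositions at once.

The *bottleneck* of a pair $(r,x)$ is the lower neighbor of $x$ that has the least value of $f$ among those containing $r$. It is almost surely unique. When $|x\setminus r|\ge d$, its value exceeds $u_0=11L/d$ with probability at most $n^{-11}$. By Lemma 5, such pairs contribute at most $Nn^{-2+o(1)}$ to $W$.

For each remaining pair, we bound $g_r(x)$ by $g_r(z)$, where $z$ is the bottleneck. For $r\subset z$ with $|z|=h-1$ and $|z\setminus r|\ge d-1$, let $X(r,z)$ count the peaks $x$ such that $(r,x)$ has bottleneck $z$. The pattern $z+k$ is counted exactly when
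$$f(z+k)>(1-\varepsilon)L\quad\text{and}\quad f(z+k-i)>f(z)\text{ for all }i\in z\setminus r.$$
Given $f(z)$, these conditions involve disjoint sets of variables for different $k$. So $X(r,z)$ is conditionally binomial, with mean at most
$$\mu_z=(n-h+1)\,q\,e^{-(d-1)f(z)}.$$

By (1), the event $X(r,z)>(1+\varepsilon)\mu_z+L^2$ has probability at most $(1+\varepsilon)^{-L^2}\le n^{-11}$. It is determined within distance $2$ of $z$. Since $X(r,z)\le n$, Lemma 5 shows that these pairs contribute at most $Nn^{-1+o(1)}$. Using $\sum_rg_r(z)=\tilde f(z)$ for the others, we get
$$W\le Nn^{-1+o(1)}+\Big(1+\frac1n\Big)\sum_{|z|=h-1,\ f(z)\le u_0}f(z)\big((1+\varepsilon)\mu_z+L^2\big).$$

The right side depends only on $f$. Whp the sum has at most $2u_0N$ terms, so the part involving $L^2$ is $O(u_0^2L^2N)=Nn^{-1+o(1)}$. The variables $f(z)e^{-(d-1)f(z)}$ are independent, lie in $[0,1]$ and have mean $d^{-2}$. Whp their sum is at most $(1+o(1))N/d^2$. Therefore
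$$W\le(1+\varepsilon+o(1))\,qN\,\frac{n}{2d^2}\le\Big(\frac{1+\varepsilon}{(1+3\varepsilon)^2}+o(1)\Big)qNL\le(1-2\varepsilon)\,qNL.$$

A peak that is not near a root contributes its whole value $\tilde f(x)\ge(1-\varepsilon-o(1))L$ to $W$. There are thus at most $(1-\varepsilon+o(1))qN$ such peaks, and at least $\varepsilon qN/2$ peaks are near a root. Since $d\ln(en/d)=(1+3\varepsilon+o(1))T$, the proposition follows from (8). ∎

*Proof of Theorem 1.* Lemma 1 and Proposition 1 give $m(f)\le2^ne^{-(1-6\varepsilon)T}$ whp. Proposition 2 gives the lower bound, and $\varepsilon$ is arbitrary. ∎

*Proof of Theorem 2.* Draw $f$, and then draw $M$ files independently from $f/\sum_xf(x)$. By the Dirichlet integral, each count table has probability $M!\,(2^n-1)!/(M+2^n-1)!$. So this procedure generates $F$.

Let $c=M/\sum_xf(x)$. Whp $\min f\ge2^{-n}/n$ and $\sum_xf(x)\le2^{n+1}$. Every conditional mean $cf(x)$ is then at least $(5/4)^n/(2n)$. By (1) and (2), whp $F/c$ is close to $f$. All patterns then occur, and Proposition 2 gives the lower bound.

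For the upper bound, replace the weights $w$ of Proposition 1 by $\lceil cw\rceil$. The same roots are used, and the supply is at least $F(x)$ outside the same exceptional set. By statement 4, rounding adds at most
$$\#\{r\subseteq z:|z\setminus r|\le\sqrt n\}=e^{o(n)}$$
to the load at $z$. The load is thus at most $(1-\varepsilon/4)cf(z)+e^{o(n)}\le F(z)$. Apply the integer case of Lemma 1. ∎

### B. Bounding the number of greedy terms

For the greedy terms and $r\subsetneq z$, define
$$a_r(z)=\min_{i\in z\setminus r}g_r(z-i),\qquad A_r(z)=\sum_{r'\prec r,\ r'\subsetneq z}a_{r'}(z).$$
By Definition 2, $g_r(z)$ is the smaller of $a_r(z)$ and the residual at $z$. Induction along $\prec$ shows that this residual is $(f(z)-A_r(z))_+$, so
$$g_r(z)=\min\{a_r(z),\ (f(z)-A_r(z))_+\}.\tag{9}$$
Because the order is fixed, $a_r(z)$ and $A_r(z)$ depend only on the values of $f$ at proper subsets of $z$.

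**Lemma 6.** *For $d\ge2$, the sum $H(x)=\sum_{r\subset x,\ |x\setminus r|\ge d}a_r(x)$ satisfies $\mathbb EH(x)\le|x|/d^2$.*

*Proof.* Condition on the values at all patterns of size at most $|x|-2$. This fixes every $a_r(x-i)$ and $A_r(x-i)$, and leaves the values $f(x-i)$ independent. Let $|x\setminus r|\ge d$. By (9), for $u\ge0$,
$$\Pr[a_r(x)>u]=\prod_{i\in x\setminus r}\beta_i,\qquad\text{where }\beta_i=\mathbf 1[u<a_r(x-i)]\,e^{-A_r(x-i)-u}.$$
For $k\ge d$ numbers $\beta_i\in[0,1]$, the inequality of arithmetic and geometric means gives $\prod\beta_i\le\frac1k\sum\beta_i^k\le\frac1d\sum\beta_i^d$. Integrating over $u$,
$$\mathbb E\,a_r(x)\le\frac1d\sum_{i\in x\setminus r}\ \int_{A_r(x-i)}^{A_r(x-i)+a_r(x-i)}e^{-d\,\tau}\,\mathrm d\tau.$$
For fixed $i$, the intervals belonging to different $r$ have disjoint interiors. Their integrals therefore total at most $1/d$. Summing over $i\in x$ proves the lemma. ∎

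*Proof of Theorem 3.* Take $d=\lceil n^{1/3}\rceil$. Lemma 6 gives $\Pr[H(x)>n^{1/3}L]\le1/L$. By Markov's inequality, whp at least $N/2$ patterns of size $h$ have $H(x)\le n^{1/3}L$.

This set of patterns is determined by the values at sizes below $h$. Conditionally on those values, each of its members has $f(x)>n^{1/3}L$ independently with probability $e^{-n^{1/3}L}$. So whp at least $\frac14Ne^{-n^{1/3}L}$ patterns of size $h$ have $f(x)>H(x)$.

By (9), the roots with $|x\setminus r|\ge d$ deliver at most $H(x)$ to $x$. Each of these patterns is therefore near a root. Since $d\ln(en/d)=(\frac23+o(1))n^{1/3}L$, the bound (8) gives $G(f)\ge2^n\exp(-2n^{1/3}L)$. ∎
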